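# A SHORT PROOF OF MONOTONICITY FOR CARD GUESSING WITH YES/NO FEEDBACK

Claude

*Autonomous unpublished manuscript*

A subject guesses in turn at the cards of a uniformly shuffled deck and learns only whether each guess is right. A wrong guess at a type cannot lower the chance that the next card has that type. Diaconis, Graham and Holmes deduced this from the Alexandrov–Fenchel inequality for permanents. We prove it, for decks of any composition, by one exchange of cards between two arrangements. The only outside fact used is that a connected graph on $k$ vertices has at least $k-1$ edges. The same exchange shows that, so long as another card remains, the chance rises strictly unless it was zero.

*AMS subject classifications:* 05A20, 15A15, 60C05.
*Keywords and phrases:* Permanents, restricted positions, card guessing, log-concavity, matchings.

## 1 Introduction

Work of Diaconis and Graham (1981) on experiments with feedback leads to counting problems for permutations with restricted positions. Some of the resulting inequalities are much easier to believe than to prove. This paper gives an elementary proof of one of them, the monotonicity theorem of Diaconis, Graham and Holmes (2001, Proposition 4.1).

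Let $\mathbf a=(a_1,\dots,a_r)$ and $\mathbf b=(b_1,\dots,b_r)$ be vectors of nonnegative integers, with $n=\sum a_j$ and $|\mathbf b|=\sum b_j\le n$. Take $n$ distinguishable cards, $a_j$ of them of type $j$. Let $N(\mathbf a,\mathbf b)$ count the orderings in which the first $b_1$ positions avoid type 1, the next $b_2$ avoid type 2, and so on. The last $n-|\mathbf b|$ positions are unrestricted. This count is the permanent of a zero-one matrix whose zeros form disjoint blocks. Writing $e_i$ for the $i$th unit vector, the theorem says that

$$
N(\mathbf a,\mathbf b+e_i)^2\;\ge\;N(\mathbf a,\mathbf b)\,N(\mathbf a,\mathbf b+2e_i) \tag{1.1}
$$

whenever the three counts are defined, that is, whenever $|\mathbf b|+2\le n$.

To see what this means for the subject, set aside the cards already guessed correctly. Let $\mathbf a$ describe all the other cards, and let $b_j$ be the number of wrong guesses at type $j$. The orderings consistent with the feedback are equally likely, so the next card has type $i$ with probability

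$$
1-\frac{N(\mathbf a,\mathbf b+e_i)}{N(\mathbf a,\mathbf b)}. \tag{1.2}
$$

One more wrong guess at type $i$ changes $\mathbf b$ to $\mathbf b+e_i$. By (1.1), this cannot lower (1.2).

Section 2 reviews earlier proofs and related work on matchings. None of it is needed later. Section 3 describes the exchange, for a deck in which some cards are blank. Section 4 obtains (1.1) by making the cards of type $i$ blank. The whole proof consists of Lemma 3.1 and Proposition 4.1. The equality cases and a version for nonnegative matrices follow as by-products.

## 2 Permanents and matchings

### 2.1 Earlier proofs

Inequality (1.1) was first proved by Chung, Diaconis, Graham and Mallows (1981). Diaconis, Graham and Holmes describe that argument as combinatorial, rather long, and limited to zero-one matrices. We rely on their description and have not compared its steps with ours.

Their own proof is a short deduction from the Alexandrov–Fenchel inequality. With all but two columns of a positive matrix held fixed, the permanent is a bilinear form with exactly one positive eigenvalue, and so it satisfies a reversed Cauchy–Schwarz inequality. The work lies in finding this signature. Van Lint and Wilson (1992, Chapter 12) use induction and a deformation of the matrix. Shenfeld and van Handel (2019) use induction and the Perron–Frobenius theorem. Zero entries are then handled by a limit. The proof below needs no eigenvalues, induction or limits.

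Diaconis, Graham, He and Spiro (2022) and Luo (2026) rearrange cards within a single deck to bound (1.2) from above and below.

### 2.2 Superimposed matchings

Superimposing two matchings and exchanging them along components is a standard device, and we borrow it here. Krattenthaler (1996) uses it to prove log-concavity of matching numbers. Kahn and Neiman (2012) use unions of this kind in studying negative dependence. Identities in the spirit of Corollary 3.1 go back to the Christoffel–Darboux formulas of Heilmann and Lieb (1972).

Read as a statement about matchings, Lemma 3.1 is also known. It follows from the Heilmann–Lieb theorem through the half-plane property; see Choe, Oxley, Sokal and Wagner (2004, Section 10) and Choe and Wagner (2006). Mészáros (2020) proves stronger correlation inequalities for random matchings.

Our contribution is the direct route to (1.1). We forget the identities of the cards of the guessed type and keep the identities of all the others. One exchange and a count of edges then suffice.

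## 3 Restricted positions with blank cards

Consider a deck of $n$ cards. Some are *blank* and cannot be told apart. The rest are *marked* and are all different. An *arrangement* is a word $\sigma(1)\cdots\sigma(n)$ that contains each marked card once and has blanks elsewhere.

Give each position an arbitrary list of permitted symbols, which may or may not include the blank. Let $\Omega$ be the set of arrangements that respect the lists. Let $B_p\subseteq\Omega$ consist of those with a blank at position $p$.

**Lemma 3.1** *For any two distinct positions $p$ and $q$,*

$$
|B_p\cap B_q|\,|\Omega|\;\le\;|B_q|\,|B_p|. \tag{3.3}
$$

**Proof** Given $(\sigma,\tau)\in\Omega\times\Omega$, form an undirected graph on the positions. It has one edge for each marked card, joining that card's position in $\sigma$ to its position in $\tau$. Loops and parallel edges are allowed. Let $C$ be the set of positions in the component of $p$. Exchange $\sigma(t)$ with $\tau(t)$ for every $t\in C$, and call the result $(\sigma',\tau')$.

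Each marked card has both of its occurrences exchanged or neither, so $\sigma'$ and $\tau'$ are arrangements. No symbol has changed position, so they lie in $\Omega$ and give the same graph. Repeating the exchange therefore restores $(\sigma,\tau)$, and the map is one-to-one.

Being connected, the component has at least $|C|-1$ edges. These are distinct marked cards that $\sigma$ places in $C$. Hence *$\sigma$ has at most one blank in $C$.*

If $\sigma$ is blank at both $p$ and $q$, it follows that $q\notin C$. Then $\sigma'$ keeps the blank at $q$, and $\tau'$ receives the blank at $p$. Thus the map sends $(B_p\cap B_q)\times\Omega$ into $B_q\times B_p$. ∎

For example, take four marked cards and two blanks, with $p=1$ and $q=2$. Write $\sigma$ above $\tau$:

$$
\begin{pmatrix}
\ast&\ast&1&2&3&4\\
2&3&\ast&1&4&\ast
\end{pmatrix}
\quad\longleftrightarrow\quad
\begin{pmatrix}
2&\ast&\ast&1&3&4\\
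\ast&3&1&2&4&\ast
\end{pmatrix}.
$$

Here $\ast$ is a blank. Card 2 joins positions 1 and 4, and card 1 joins positions 4 and 3. So $C=\{1,3,4\}$, and these three columns are turned over.

The proof also shows what the difference in (3.3) counts. Call a pair in $B_q\times B_p$ *linked* if $p$ and $q$ lie in the same component of its graph.

**Corollary 3.1** *The number of linked pairs is $|B_p|\,|B_q|-|B_p\cap B_q|\,|\Omega|$.*

**Proof** We have seen that every pair in the image of $(B_p\cap B_q)\times\Omega$ has $q\notin C$. Conversely, let $(\sigma,\tau)\in B_q\times B_p$ have $q\notin C$. Then $\sigma'$ is blank at both $p$ and $q$, and $(\sigma,\tau)$ is the image of $(\sigma',\tau')$. So the pairs missed are exactly the linked ones. ∎

## 4 An application to guessing with feedback

Fix $\mathbf a$, $\mathbf b$ and a type $i$, and write $N_k=N(\mathbf a,\mathbf b+ke_i)$.

**Proposition 4.1** *If $|\mathbf b|+2\le n$, then $N_1^2\ge N_0N_2$. Thus, whenever the denominators are nonzero,*

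$$
\frac{N(\mathbf a,\mathbf b+e_i)}{N(\mathbf a,\mathbf b)}\;\ge\;\frac{N(\mathbf a,\mathbf b+2e_i)}{N(\mathbf a,\mathbf b+e_i)}.
$$

**Proof** Make the cards of type $i$ blank and give each other card its own mark. Every arrangement comes from exactly $a_i!$ orderings of the deck. Let $\Omega$ be the set of arrangements obeying the restrictions $\mathbf b$, and let $p$ and $q$ be two unrestricted positions. The counts do not depend on the order of the positions, so adding $e_i$ to $\mathbf b$ amounts to forbidding a blank at any one unrestricted position. Hence

$$
\begin{aligned}
N_0/a_i!&=|\Omega|,\\
N_1/a_i!&=|\Omega|-|B_p|=|\Omega|-|B_q|,\\
N_2/a_i!&=|\Omega|-|B_p|-|B_q|+|B_p\cap B_q|.
\end{aligned}
$$

Multiplying out gives

$$
N_1^2-N_0N_2=(a_i!)^2\bigl(|B_p|\,|B_q|-|B_p\cap B_q|\,|\Omega|\bigr), \tag{4.4}
$$

which is nonnegative by Lemma 3.1. ∎

**Corollary 4.1** *If $|\mathbf b|+2\le n$, then $N_1^2=N_0N_2$ if and only if $N_1=0$ or $N_1=N_0$.*

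**Proof** If $N_1=0$, then $B_p=B_q=\Omega$. If $N_1=N_0$, then $B_p=B_q=\emptyset$. In both cases (4.4) vanishes.

Otherwise $0<N_1<N_0$, and so $N_2\le N_1^2/N_0<N_1$. Hence some $\sigma\in\Omega$ has a marked card at $p$ and a blank at $q$. Transpose these two entries to get $\tau$, which lies in $\Omega$ because $p$ and $q$ are unrestricted. The marked card joins $p$ to $q$, so $(\sigma,\tau)$ is linked. By Corollary 3.1, (4.4) is positive. ∎

**Remark 4.1** Replacing $\mathbf b$ by $\mathbf b+(k-1)e_i$ gives $N_k^2\ge N_{k-1}N_{k+1}$ for $1\le k<n-|\mathbf b|$. This is the full log-concavity statement of Chung, Diaconis, Graham and Mallows.

**Remark 4.2** The argument allows weights. Let $A$ be a nonnegative $n\times n$ matrix, with rows for positions and columns for cards. Let $J$ be a nonempty set of *equal* columns, and let $p\ne q$. Form $A^p$ by setting to zero the entries of row $p$ in the columns $J$. Form $A^q$ in the same way, and form $A^{pq}$ by doing both.

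Make the cards in $J$ blank, permit all arrangements, and give $\sigma$ the weight $w(\sigma)=\prod_t A_{t,\sigma(t)}$. Here a blank stands for any column in $J$. The exchange preserves $w(\sigma)w(\tau)$, since no symbol changes position. Replacing cardinalities by total weights in Corollary 3.1 and (4.4) gives

$$
\operatorname{Per}(A^p)\operatorname{Per}(A^q)-\operatorname{Per}(A)\operatorname{Per}(A^{pq})
=(|J|!)^2\sum_{(\sigma,\tau)\ \text{linked}}w(\sigma)w(\tau)\;\ge\;0. \tag{4.5}
$$

**Remark 4.3** The inequality in (4.5) can fail if the columns in $J$ differ. Take

$$
A=\begin{bmatrix}1&1&0&0\\0&1&1&0\\0&0&1&1\\1&0&0&1\end{bmatrix},
\qquad J=\{1,3\},\quad p=1,\quad q=3.
$$

Then $\operatorname{Per}(A)=2$ and the other three permanents equal 1. The proof thus depends on cards of one type being interchangeable, as they always are in the guessing problem. It does not reprove the general Alexandrov–Fenchel inequality.

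## REFERENCES

Choe, Y.-B., Oxley, J. G., Sokal, A. D. and Wagner, D. G. (2004) Homogeneous multivariate polynomials with the half-plane property, *Advances in Applied Mathematics*, 32, 88–187.

Choe, Y.-B. and Wagner, D. G. (2006) Rayleigh matroids, *Combinatorics, Probability and Computing*, 15, 765–781.

Chung, F. R. K., Diaconis, P., Graham, R. L. and Mallows, C. L. (1981) On the permanents of complements of the direct sum of identity matrices, *Advances in Applied Mathematics*, 2, 121–137.

Diaconis, P. and Graham, R. (1981) The analysis of sequential experiments with feedback to subjects, *Annals of Statistics*, 9, 3–23.

Diaconis, P., Graham, R., He, X. and Spiro, S. (2022) Card guessing with partial feedback, *Combinatorics, Probability and Computing*, 31, 1–20.

Diaconis, P., Graham, R. and Holmes, S. P. (2001) Statistical problems involving permutations with restricted positions, in *State of the Art in Probability and Statistics*, IMS Lecture Notes–Monograph Series, 36, 195–222.

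Heilmann, O. J. and Lieb, E. H. (1972) Theory of monomer-dimer systems, *Communications in Mathematical Physics*, 25, 190–232.

Kahn, J. and Neiman, M. (2012) Conditional negative association for competing urns, *Random Structures and Algorithms*, 41, 262–281.

Krattenthaler, C. (1996) Combinatorial proof of the log-concavity of the sequence of matching numbers, *Journal of Combinatorial Theory, Series A*, 74, 351–354.

Luo, C. (2026) Extremal expectations in card guessing with partial feedback: proofs of two conjectures of Diaconis–Graham–Spiro, arXiv:2609.25062.

Mészáros, A. (2020) A BK inequality for random matchings, arXiv:2006.07234.

Shenfeld, Y. and van Handel, R. (2019) Mixed volumes and the Bochner method, *Proceedings of the American Mathematical Society*, 147, 5385–5402.

Van Lint, J. H. and Wilson, R. M. (1992) *A Course in Combinatorics*, Cambridge University Press, Cambridge.
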